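# Gradient Descent on Token Positions Alone Can Act as an Induction Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) model next-token prediction as functional gradient descent (GD) on a cross-entropy loss whose only covariates are token positions. We study what this model gains from taking more than one step, for a window of fixed length $N$ with unmasked attention. Although its self-attention weights never depend on the tokens, two steps suffice to form an induction head. The construction uses one softmax head, three-dimensional positional embeddings and, for $C$ tokens, token embeddings of dimension $O(\log C)$. With orthonormal token embeddings and a suitable kernel, GD with any sufficiently small constant step also converges to an induction head. Given a fixed prompt, such a limit can reproduce the top-1 predictions of any ReLU network, ties aside. In contrast, one step with a bounded number of heads, followed by a ReLU network of bounded depth, needs width $e^{\Omega(N)}$ for associative recall, at any embedding dimension and precision. These results concern expressivity and make no claim about training.

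## 1. Introduction

In-context learning has two well-known mechanistic explanations. In the first, the forward pass fits a model to the prompt by gradient descent (von Oswald et al., 2023; Cheng et al., 2024). In the second, an *induction head* finds an earlier occurrence of the current token and copies the token that followed it (Elhage et al., 2021; Olsson et al., 2022).

Wang et al. (2025) carried the first explanation over to language. They treat each token as a categorical observation whose covariate is its position, fit a latent function of position by functional GD, and evaluate it at the next position. Their attention blocks implement any number of GD steps, but the language results they report use one. That model approaches a one-layer Transformer once a feedforward (FF) element is appended, and they leave the role of this element as an open question.

The two explanations seem to conflict in this setting. An induction head selects a position by its content, whereas a kernel on positions assigns the same weights to every text. With a Gaussian likelihood the conflict is real, since any number of GD steps gives a fixed linear filter. We show that it disappears for categorical observations. The softmax inside the gradient can test whether two tokens are equal, and the residual of the fit carries the outcome to the query.

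### 1.1 Summary of Contributions

All results are for a fixed window length and unmasked attention within the window, as in the recursion of Wang et al.

1. We construct induction heads from GD on positions, with no FF element.
   - (a) Two steps of different sizes, sharing one attention matrix, extract the successors of the last token from an arbitrary text. Nearly orthogonal token embeddings suffice (Theorem 1).
   - (b) With orthonormal embeddings, two equal and arbitrarily small steps give exact successor counts on key–value prompts (Theorem 2).
   - (c) With orthonormal embeddings, there is a kernel for which GD run to convergence is an induction head (Theorem 3).
2. We compare additional GD steps with the FF element.
   - (a) With orthonormal embeddings and a fixed prompt, converged GD reproduces the top-1 predictions of any ReLU network, wherever they are unique (Theorem 4).
   - (b) After one step with $M$ heads, a ReLU network of bounded depth needs width $e^{\Omega(N/M)}/N$ to solve a recall task that two steps solve alone (Theorem 5).

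### 1.2 Related Work

Standard constructions of induction heads match tokens through content-dependent attention scores (Bietti et al., 2023; Edelman et al., 2024; Nichani et al., 2024). The same holds for recent constructions covering higher-order Markov chains (Ekbote et al., 2025; D'Angelo et al., 2026). Von Oswald et al. (2023) relate induction to GD by using a copying layer to pair each target with its input. In our setting the covariates remain positions throughout.

Content-independent mixing can perform recall when it is combined with suitably designed gates or FF layers (Fu et al., 2023; Arora et al., 2024). The pattern of broadcasting a query, comparing locally and collecting the result also appears in Kozachinskiy et al. (2026). Theorem 1 follows this pattern. What is new is that the gradient of the cross-entropy loss performs every stage, with no gate, FF layer or value matrix available to design. Dong et al. (2025) find empirically that static random attention fails at induction, and Altabaa et al. (2026) prove a width lower bound for retrieval with causal uniform attention. Our attention is chosen and unmasked, so neither finding applies to it.

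Sanford et al. (2024) prove that a one-layer Transformer solving induction must have heads × dimension × precision $=\Omega(N)$. Kozachinskiy (2024) uses VC dimension to obtain one-layer lower bounds at infinite precision. Theorem 5 combines the indexing idea of the former with the counting method of the latter. For position-only attention, it gives a bound that is exponential and independent of the embedding dimension.

Section 4 uses the convergence of GD to the maximum-margin direction (Soudry et al., 2018; Ji et al., 2020). The projections that appear there are related to passive-aggressive updates (Crammer et al., 2006). Quadratic programs are known to represent ReLU layers (Amos and Kolter, 2017). In our setting the program is dictated by the loss, and the input enters only through its labels.

## 2. Model Setup

### 2.1 The GD language model

A context is a sequence $y_1,\dots,y_N\in\{1,\dots,C\}$, with $N\ge3$ and $C\ge2$. Token $c$ has embedding $w_c\in\mathbb R^{d'}$, and position $j\le N+1$ has embedding $p_j\in\mathbb R^d$. Write

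$$\xi(f)=\frac{\sum_c w_c\exp(w_c^Tf)}{\sum_c\exp(w_c^Tf)}$$

for the expected embedding under the softmax model. Starting from $f_{j,0}=0$, the recursion of Wang et al. is

$$f_{j,t+1}=f_{j,t}+\alpha_t\sum_{i=1}^N A_{ji}\big[w_{y_i}-\xi(f_{i,t})\big],\qquad j=1,\dots,N+1. \tag{1}$$

We have absorbed their factor $1/N$ into $\alpha_t$. After $t$ steps, the next token is predicted by a softmax with logits $w_c^Tf_{N+1,t}$. In all our constructions there is one head, and $A$ is the same at every step.

We consider two forms of attention.

- *Softmax attention* has $A_{ji}=\exp(p_j^Tp_i)/\sum_{l\le N}\exp(p_j^Tp_l)$.
- *Kernel attention* has $A_{ji}=p_j^Tp_i$. Every positive semidefinite kernel on the positions has this form.

For kernel attention, (1) is ordinary GD from $\Theta=0$ on

$$\mathcal L(\Theta)=\sum_{j=1}^N\Big[\log\sum_c\exp(w_c^T\Theta p_j)-w_{y_j}^T\Theta p_j\Big], \tag{2}$$

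with $f_{j,t}=\Theta_tp_j$. Let $K=(p_i^Tp_j)_{i,j\le N}$. For unit-norm token embeddings, $\mathcal L$ is convex and $\|K\|$-smooth, where $\|K\|$ is the spectral norm. We call a step $0<\alpha\le1/\|K\|$ *stable*, since it cannot increase the loss. If $K$ is positive definite, any query row $(A_{N+1,i})_{i\le N}$ can be obtained by choosing $p_{N+1}$.

When the embeddings are orthonormal we identify $w_c$ with the basis vector $e_c\in\mathbb R^C$. The coordinate $f(c)$ is then the logit of token $c$.

### 2.2 Induction and recall

Let $q=y_N$, and define the successor counts

$$n_c=\#\{2\le j\le N:\ y_{j-1}=q,\ y_j=c\}.$$

An *induction context* is one in which $q$ occurs before position $N$, and every such occurrence is followed by the same token $v\ne q$. The *answer* is $v$. The remaining tokens are arbitrary and may repeat.

A *key–value context* has the form $(k_1,v_1,\dots,k_n,v_n,q)$, where $q$ is one of the keys and no token is both a key and a value. Keys and values may repeat.

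## 3. Induction in Two Steps of GD

### 3.1 The residual as a test for equality

Suppose that position $j$ attends to positions $j$, $j-1$ and $N$ in the ratio $3:2:2$. After one step its logits are, up to scale and a common shift,

$$3e_{y_j}+2e_{y_{j-1}}+2e_q .$$

The observed token $y_j$ has the largest logit unless $y_{j-1}=q\neq y_j$. In that case $q$ wins by four to three. A large first step therefore fits every position except those that follow an occurrence of $q$ and hold a different token. There it leaves the residual $e_{y_j}-e_q$. The second step adds these residuals at the query.

### 3.2 Arbitrary text

**Theorem 1.** *Let the $w_c$ be unit vectors with $|w_c^Tw_{c'}|\le1/100$ for $c\ne c'$, and let $0<\varepsilon\le1/5$. In each of the two cases below there are positional embeddings and numbers $s,\alpha_0>0$ such that, for every $\alpha_1\ge4N\alpha_0/\varepsilon$ and every context,*

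$$\Big\|\frac{f_{N+1,2}}{s\alpha_1}-\sum_c n_c\,(w_c-w_q)\Big\|\le\varepsilon. \tag{3}$$

*(a) Softmax attention, with $d=3$, $s=1/N$ and $\alpha_0=16\log(4NC/\varepsilon)$.*

*(b) Kernel attention, with $d=N$.*

*On every induction context, the answer has predicted probability at least $1-Ce^{-s\alpha_1/2}$.*

The proof is in Appendix B. We note three features of the result.

**1. Size.** Random sign vectors, normalized, meet the assumption with $d'=O(\log C)$. In case (a), the positional embeddings have entries of size $O(N^4)$, and for fixed $\varepsilon$ the steps can be taken to be $O(N\log NC)$. In case (b), our kernel entries and steps have a range exponential in $N$.

**2. Bigram statistics.** For orthonormal embeddings, (3) says that the rescaled logit of each $c\ne q$ is within $\varepsilon$ of its count $n_c$. The logit of $q$ itself is not its count. This is why Section 2.2 excludes $v=q$.

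**3. Step sizes.** The second step is much larger than the first, so that it dominates the unigram term left by the first. Layer-dependent steps are allowed in the theory of Wang et al., but these steps need not decrease the loss. The next two theorems show that recall is also possible with stable steps.

### 3.3 Two equal stable steps

**Theorem 2.** *Let the embeddings be orthonormal, let $N=2n+1$, and fix $0<\alpha\le1/(N+2)$ and $\beta>0$. There is a kernel for which $\alpha$ is stable and the following holds. On every key–value context, two steps of size $\alpha$ give*

$$f_{N+1,2}(c)=\omega+\beta n_c\quad\text{if $c$ is not a key},\qquad f_{N+1,2}(c)<\omega\quad\text{if $c$ is a key},$$

*where $\omega$ does not depend on $c$.*

The identity is exact and uses no saturation of the softmax. A match between $k_j$ and $q$ slightly enlarges one softmax normalizer, which changes the residual in the coordinate of $v_j$. The query row cancels the rest of that coordinate and amplifies the change. Appendix C gives the calculation.

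## 4. GD Run to Convergence

We now let the number of stable steps tend to infinity. The limiting prediction is determined by a convex problem, namely the multiclass support vector machine that classifies positions by their tokens.

**Theorem 3.** *Let the embeddings be orthonormal. For every $N$ and $C$ there is a kernel with the following property. Suppose that the first occurrence of $q$ is at a position $J<N$, and that $y_{J+1}\ne q$. Then, for every constant stable step, the predicted probability of $y_{J+1}$ tends to $1$ as $t\to\infty$. In particular, this holds on every induction context.*

The method behind Theorem 3 extends to general computations. A *ReLU network with $S$ units* on texts of length $n$ takes the indicators $1\{y_i=c\}$ as inputs. Each unit is the ReLU of an affine function of the inputs and earlier units. The outputs $\Phi_1,\dots,\Phi_C$ are affine functions of the inputs and units.

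**Theorem 4.** *Let the embeddings be orthonormal. For every such network there are a kernel and a fixed prompt, of length at most $S+(n+2)C$, with the following property. Run (1), with any constant stable step, on the prompt followed by a text $y$ of length $n$. If $\Phi(y)$ has a unique largest coordinate, then the predicted probability of that token tends to $1$.*

Both theorems are proved in Appendix D. We comment on the mechanism and its scope.

**1. A symmetric kernel can order a computation.** We give the positions features of very different scales. The maximum-margin solution then nearly fits the positions one at a time, making the smallest correction that classifies each of them. Each correction is a piecewise linear function of the earlier ones.

**2. The FF element can be absorbed into the loss.** One GD step followed by a ReLU FF element is a ReLU network in the above sense. Its top-1 predictions are therefore also those of plain GD on (2), at the price of a prompt.

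**3. No rate is claimed.** These kernels are very badly conditioned. Theorems 3 and 4 describe what the objective can express, while Theorems 1 and 2 give shallow networks.

## 5. A Lower Bound for One Step with a Feedforward Element

With $M$ heads, one step produces a vector of the form

$$z=z_0+\sum_{m=1}^M P_m\sum_{i=1}^N a_{m,i}\,w_{y_i}. \tag{4}$$

We allow arbitrary real weights $a_{m,i}$, matrices $P_m$, offset $z_0$ and embeddings, in any dimension. This includes the multi-head model of Wang et al. An FF element $\Phi$ maps $z$ to $C$ logits. Ties are broken by a fixed order on tokens.

Let $N=2n+1$ and $C\ge n+2$, and fix distinct tokens $k_1,\dots,k_n,c_0,c_1$. The distribution $\mathcal D_n$ produces the context $(k_1,v_1,\dots,k_n,v_n,k_J)$. The $v_j$ are uniform on $\{c_0,c_1\}$, the index $J$ is uniform on $\{1,\dots,n\}$, and all are independent. Every such context is both an induction context and a key–value context, with answer $v_J$.

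**Theorem 5.** *Consider any model (4) under $\mathcal D_n$.*

*(a) If $\Phi$ is a ReLU network with $D\ge0$ hidden layers of width at most $H\ge1$, with skip connections allowed, then its top-1 accuracy is at most*

$$\frac12+\sqrt{\frac{M(D+1)\log(nH+1)}{2n}}.$$

*(b) Let $\Phi$ be any map for which $\Phi_{c_1}-\Phi_{c_0}$ is $\lambda$-Lipschitz, and let $\rho$ be the diameter of the set of vectors $z$ that occur. The probability that the answer's logit exceeds all others by at least $1$ is at most*

$$\frac12+\sqrt{\frac{M\log(1+4\lambda\rho)}{2n}}.$$

The proof is in Appendix E.

**1. An exponential separation.** Accuracy $3/4$ requires $nH+1\ge\exp\big(n/(8M(D+1))\big)$. Two steps with one head and no FF element have accuracy $1$, by Theorem 2. Part (b) covers other activations, at the cost of a margin requirement.

**2. Tightness.** For $D=1$, width $n2^{\lceil n/M\rceil}$ suffices for accuracy $1$ (Appendix E). The exponent $n/M$ is therefore correct up to a constant factor.

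**3. The role of categorical observations.** A Gaussian likelihood replaces $\xi(f)$ by $f$ in (1). After any number of steps, the output then has the form (4) with $M=1$. Theorem 5 applies to that model at every depth.

## 6. Conclusions

Using positions as the only covariates does not prevent a GD language model from retrieving by content. Two steps suffice, and induction can also be the limit of stable GD. On the recall task, a shallow FF element is an exponentially costly substitute for the second step.

Our induction constructions let every position attend to position $N$. They produce one prediction per pass and do not apply under a causal mask. We have run no experiments, and whether training finds these kernels remains open.

# Appendix

## A. Summary of Content in this Appendix

- **Section B:** Proof of Theorem 1
- **Section C:** Proof of Theorem 2
- **Section D:** Proofs of Theorems 3 and 4
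- **Section E:** Proof of Theorem 5

## B. Proof of Theorem 1

### B.1 A sufficient condition on the attention matrix

Let $b_1,\dots,b_N$ be the standard basis of $\mathbb R^N$. Define the templates

$$\tau_1=3b_1+2b_N,\qquad \tau_j=3b_j+2b_{j-1}+2b_N\quad(1<j<N),\qquad \tau_N=7b_N .$$

Call $A$ *admissible* if its query row is constant, $A_{N+1,i}=s>0$, and there are numbers $s_j\ge s_*>0$ with

$$\|A_{j\cdot}/s_j-\tau_j\|_1\le1/5\qquad(j\le N).$$

We prove the theorem for any admissible $A$, with $\alpha_0=(2/s_*)\log(4NC/\varepsilon)$.

At position $j$, give token $c$ the vote $\sum_i\tau_j(i)1\{y_i=c\}$. Let $\hat y_j=q$ if $j\ge2$ and $y_{j-1}=q$, and let $\hat y_j=y_j$ otherwise. Then $\hat y_j$ wins the vote by at least $1$. This is clear for $j=1$ and $j=N$. For $1<j<N$ there are three cases:

- If $y_j,y_{j-1},q$ are distinct, $y_j$ wins by $3$ to $2$.
- If $y_{j-1}=q\ne y_j$, then $q$ wins by $4$ to $3$.
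- Otherwise $y_j$ equals $y_{j-1}$ or $q$. Then $\hat y_j=y_j$, and it has at least $5$ of the $7$ votes.

Since $\xi(0)=\bar w:=\frac1C\sum_cw_c$, the first step gives $f_{j,1}=\alpha_0\sum_iA_{ji}(w_{y_i}-\bar w)$. The assumption on the embeddings implies

$$\big|w_c^T(w_y-\bar w)-(1\{y=c\}-1/C)\big|\le0.02 .$$

The term $1/C$ is common to all logits, and $\|A_{j\cdot}/s_j\|_1\le7.2$. Hence, for $c\ne\hat y_j$,

$$(w_{\hat y_j}-w_c)^Tf_{j,1}\ge\alpha_0s_j\,(1-0.2-2\cdot0.02\cdot7.2)\ge\alpha_0s_*/2 .$$

It follows that $\|\xi(f_{j,1})-w_{\hat y_j}\|\le2Ce^{-\alpha_0s_*/2}=\varepsilon/(2N)$.

At the query,

$$\frac{f_{N+1,2}}{s\alpha_1}=\frac{\alpha_0}{\alpha_1}\sum_j(w_{y_j}-\bar w)+\sum_j\big(w_{y_j}-\xi(f_{j,1})\big).$$

The first term has norm at most $2N\alpha_0/\alpha_1\le\varepsilon/2$. The second is within $\varepsilon/2$ of $\sum_j(w_{y_j}-w_{\hat y_j})=\sum_cn_c(w_c-w_q)$. This proves (3).

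On an induction context the last sum is $n_v(w_v-w_q)$, with $n_v\ge1$. For $c\ne v$ we have $(w_v-w_c)^T(w_v-w_q)\ge0.97$. The logit of $v$ therefore exceeds that of $c$ by at least $s\alpha_1(0.97-2\varepsilon)\ge s\alpha_1/2$, which gives the probability bound.

### B.2 An admissible softmax head

Put $\ell=\log(3/2)$, $R=200N^2$ and $R'=100R^2$. For $j<N$ define

$$\eta_j=-3j(j+1)+j\ell,\qquad \sigma_j=R^2-6j+2j\ell,$$

$$p_j=\Big(\sqrt6\,j,\ \ R+\frac{\eta_j}R,\ \ \frac{\sigma_j-\ell}{R'}\Big).$$

Let $p_N=(0,0,R')$ and $p_{N+1}=0$. The query row is then uniform, so $s=1/N$.

For $i,j<N$ and $r=i-j$, expanding the inner products gives

$$p_j^Tp_i=\sigma_j-3r(r+1)+r\ell+\epsilon_{ij},\qquad p_j^Tp_N=\sigma_j-\ell,$$

where $\epsilon_{ij}=\eta_i\eta_j/R^2+(\sigma_i-\ell)(\sigma_j-\ell)/R'^2$. Since $|\eta_j|\le3N^2$ and $0<\sigma_j-\ell\le R^2$, we have $|\epsilon_{ij}|\le10^{-3}$.

Multiply the unnormalized weights in row $j<N$ by $3e^{-\sigma_j}$. They become $3e^{\epsilon_{jj}}$ at $i=j$, $2e^{\epsilon_{j-1,j}}$ at $i=j-1$ (if $j\ge2$), and $2$ at $i=N$. The remaining weights sum to at most

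$$3e^{0.001}\sum_{r\ge1}\big[(3/2)^r+(2/3)^{r+1}\big]e^{-3r(r+1)}<0.02 .$$

The rescaled row is thus within $1/5$ of $\tau_j$ in $\ell_1$.

In row $N$, multiply the unnormalized weights by $7e^{-R'^2}$. The diagonal weight becomes $7$, and the others sum to at most $7Ne^{R^2-R'^2}<1/5$.

Every rescaled row has sum at most $8$. Taking $s_j$ to be the reciprocal of this sum shows that $A$ is admissible with $s_*=1/8$. This proves (a).

### B.3 An admissible kernel

Let $\theta=1/10$. Define a symmetric matrix $K$ by

$$K_{jj}=3\theta^j,\quad K_{jN}=2\theta^j\quad(j<N),\qquad K_{j,j-1}=2\theta^j\quad(1<j<N),\qquad K_{NN}=\Gamma,$$

with zeros in all entries not fixed by these rules and symmetry.

Multiply row and column $j$ of the leading $(N-1)\times(N-1)$ block by $\theta^{-j/2}$. The result is tridiagonal, with diagonal entries $3$ and off-diagonal entries $2\sqrt\theta<1$, so it is positive definite. By the Schur complement, $K$ is positive definite for large $\Gamma$.

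For $j<N$, row $j$ divided by $s_j=\theta^j$ differs from $\tau_j$ in at most one entry, of size $2\theta=1/5$. Row $N$ meets the condition with $s_N=\Gamma/7$ once $\Gamma\ge8$. Choosing the query row to be all ones proves (b). ∎

## C. Proof of Theorem 2

Key $j$ is at position $2j-1$ and its value is at position $2j$. Define a symmetric $K$ by

$$K_{ii}=3\quad(i<N),\qquad K_{NN}=n+1,\qquad K_{2j-1,2j}=-1,\qquad K_{2j-1,N}=1\quad(j\le n),$$

with zeros elsewhere. This matrix is strictly diagonally dominant, so it is positive definite. Its absolute row sums are at most $N+2$, so $\alpha$ is stable. Let the query row equal $-a$ at key positions, $b$ at value positions and $0$ at position $N$, with $a,b>0$ chosen below.

After one step, the logits at the two positions of pair $j$ are, up to multiples of the all-ones vector,

$$\phi_{2j-1}=\alpha(3e_{k_j}-e_{v_j}+e_q),\qquad \phi_{2j}=\alpha(3e_{v_j}-e_{k_j}).$$

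Let $Z^{(i)}=\sum_ce^{\phi_i(c)}$ and $\chi_j=1\{k_j=q\}$. No value is a key, so $Z^{(2j-1)}=Z_{\chi_j}$ and $Z^{(2j)}=Z'$, where

$$Z_0=C-3+e^{3\alpha}+e^{\alpha}+e^{-\alpha},\qquad Z_1=Z_0+(e^{3\alpha}-1)(e^\alpha-1),\qquad Z'=C-2+e^{3\alpha}+e^{-\alpha}.$$

Note that $Z_1>Z_0>2$. Summing the two updates at the query gives

$$f_{N+1,2}(c)=\omega+\alpha\sum_{i<N}A_{N+1,i}\Big[2\cdot1\{y_i=c\}-\frac{e^{\phi_i(c)}-1}{Z^{(i)}}\Big], \tag{5}$$

with $\omega=-\alpha\sum_{i<N}A_{N+1,i}(1/C+1/Z^{(i)})$.

Choose $a$ and $b$ so that

$$\alpha a(1-e^{-\alpha})\Big(\frac1{Z_0}-\frac1{Z_1}\Big)=\beta,\qquad b\Big(2-\frac{e^{3\alpha}-1}{Z'}\Big)=\frac{a(1-e^{-\alpha})}{Z_0}.$$

The factor multiplying $b$ exceeds $1$, so $0<b<a/Z_0$.

Suppose that $c$ is not a key. Pair $j$ contributes to the sum in (5) only if $v_j=c$, and it then contributes

$$-\frac{a(1-e^{-\alpha})}{Z_{\chi_j}}+b\Big(2-\frac{e^{3\alpha}-1}{Z'}\Big)=\frac\beta\alpha\,\chi_j .$$

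Hence $f_{N+1,2}(c)=\omega+\beta n_c$.

Suppose that $c$ is a key. Each pair with $k_j=c$ contributes at most $-a+b<0$, and there is at least one such pair. A pair with $k_j\ne c$ contributes nothing unless $c=q$. In that case it contributes $a(e^\alpha-1)/Z_0\le a/(nZ_0)$, because $e^\alpha-1\le2\alpha\le1/n$. The sum is therefore at most $-a+2a/Z_0<0$. ∎

## D. Proofs of Theorems 3 and 4

Throughout this section $w_c=e_c$, and $\bar e_c=e_c-\mathbf 1/C$. Norms and inner products of parameter matrices are Frobenius. Define the cone

$$Q_y=\{f\in\mathbb R^C: f(y)\ge f(c)\text{ for all }c\}.$$

Then $e_y+Q_y$ is the set of logit vectors that favor $y$ with margin at least $1$. Let $r_y(g)$ be the shortest vector $u$ with $g+u\in Q_y$. The map $r_y$ is continuous and positively homogeneous, and $\|r_y(g)\|\le\|g\|$.

We evaluate $r_y$ by the optimality conditions for projection. Namely, $u=r_y(g)$ whenever $g+u\in Q_y$ and $u$ is a nonnegative combination of vectors $e_y-e_c$ whose constraints are tight at $g+u$. For example, $\bar e_y=\frac1C\sum_{c\ne y}(e_y-e_c)$ gives

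$$r_y(-e_y)=r_y(-\bar e_y)=\bar e_y. \tag{6}$$

### D.1 Convergence in direction

The following fact is known. We include the argument of Ji et al. (2020), written for several classes, to make clear that it needs no genericity assumption.

**Lemma 1.** *Suppose that the constraints $\Theta p_j\in e_{y_j}+Q_{y_j}$, $j\le N$, are feasible, and let $\Theta^*$ be their solution of least norm. Then GD on (2) with a constant stable step satisfies $\|\Theta_t\|\to\infty$ and $\Theta_t/\|\Theta_t\|\to\Theta^*/\|\Theta^*\|$.*

*Proof.* Let $\gamma=1/\|\Theta^*\|$, $U=\gamma\Theta^*$ and $\Delta_t=\Theta_{t+1}-\Theta_t$. The standard bounds for smooth convex GD are

$$\mathcal L(\Theta_{t+1})\le\mathcal L(\Theta_t)-\frac{\|\Delta_t\|^2}{2\alpha},\qquad \mathcal L(\Theta_t)\le\mathcal L(V)+\frac{\|V\|^2}{2\alpha t}\quad\text{for all }V.$$

Thus $\sum_t\|\Delta_t\|^2<\infty$ and $\mathcal L(\Theta_t)\to\inf\mathcal L=0$. Since $\mathcal L$ is positive and continuous, $\|\Theta_t\|\to\infty$.

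By the minimality of $\Theta^*$, every $\Theta$ has some margin at most $\gamma\|\Theta\|$. Hence

$$\mathcal L(\Theta)\ge\log(1+e^{-\gamma\|\Theta\|})\ge\tfrac12e^{-\gamma\|\Theta\|}.$$

For fixed $\epsilon>0$, on the other hand, $\mathcal L((1+\epsilon)\|\Theta\|U)\le NCe^{-(1+\epsilon)\gamma\|\Theta\|}$. So $\mathcal L((1+\epsilon)\|\Theta_t\|U)\le\mathcal L(\Theta_t)$ for all large $t$. For such $t$,

$$(1+\epsilon)\langle\Delta_t,U\rangle\ \ge\ \frac{\langle\Delta_t,\Theta_t\rangle}{\|\Theta_t\|}\ \ge\ \|\Theta_{t+1}\|-\|\Theta_t\|-\frac{\|\Delta_t\|^2}{2\|\Theta_t\|}.$$

The first inequality follows from convexity. The second follows from $2\|\Theta_t\|\|\Theta_{t+1}\|\le\|\Theta_t\|^2+\|\Theta_{t+1}\|^2$.

Summing gives $(1+\epsilon)\langle\Theta_t,U\rangle\ge\|\Theta_t\|-O(1)$. Since $\epsilon$ is arbitrary, $\langle\Theta_t,U\rangle/\|\Theta_t\|\to1$. ∎

### D.2 Sequential programs

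A *program* consists of an order $\prec$ on the $N$ context positions, real numbers $L_{ji}$ for $i\prec j$, and real numbers $a_j$. On a context it computes, in that order,

$$g_j=\sum_{i\prec j}L_{ji}u_i,\qquad u_j=r_{y_j}(g_j-e_{y_j}),$$

and outputs $F=\sum_ja_ju_j$. Thus $u_j$ is the shortest correction to $g_j$ that favors $y_j$ with margin $1$.

**Lemma 2.** *For every program there is a kernel with the following property. On every context where $F$ has a unique largest coordinate, and for every constant stable step, the predicted probability of that token tends to $1$.*

*Proof.* Relabel the positions so that $\prec$ is the usual order, and set $L_{jj}=1$. With $b_i$ the standard basis of $\mathbb R^N$ and $0<\delta<1$, let

$$p_j=\sum_{i\le j}L_{ji}\delta^{-i}b_i\quad(j\le N),\qquad p_{N+1}=\sum_ia_i\delta^{-i}b_i .$$

In the variables $x_i=\delta^{-i}\Theta b_i$ we have $\Theta p_{N+1}=\sum_ia_ix_i$. The problem defining $\Theta^*$ becomes

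$$\min\ \sum_j\delta^{2j}\|x_j\|^2\quad\text{subject to}\quad x_j+\sum_{i<j}L_{ji}x_i\in e_{y_j}+Q_{y_j}\quad(j\le N). \tag{7}$$

The program's vectors $u_j$ are feasible. Let $x^\delta$ be the minimizer. We show by induction on $j$ that $x_j^\delta\to u_j$ as $\delta\to0$.

Assume this for all $i<j$. Keep $x^\delta_1,\dots,x^\delta_{j-1}$ and run the program from position $j$ onward, obtaining $\hat u_j,\dots,\hat u_N$. This is a feasible point of (7). By continuity, $\hat u_i\to u_i$ for $i\ge j$. Comparing its cost with that of $x^\delta$ and dividing by $\delta^{2j}$ gives

$$\|x_j^\delta\|^2\le\|\hat u_j\|^2+O(\delta^2).$$

Given the first $j-1$ vectors, the $j$th constraint defines a closed convex set. It contains $x_j^\delta$, and its point of least norm is $\hat u_j$. Therefore

$$\|x_j^\delta-\hat u_j\|^2\le\|x_j^\delta\|^2-\|\hat u_j\|^2=O(\delta^2),$$

which completes the induction.

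It follows that $\Theta^*p_{N+1}\to F$. There are finitely many contexts, so one value of $\delta$ preserves the unique largest coordinate on all those that have one. Fix this $\delta$. By Lemma 1, the logit of that token exceeds every other logit by an amount tending to infinity. ∎

### D.3 Proof of Theorem 3

Order the positions as $N,1,2,\dots,N-1$. Then $g_N=0$, and $u_N=\bar e_q$ by (6). With $u_0=0$, $\theta=1/20$ and a parameter $\Lambda>0$, set

$$g_j=-\Lambda u_N+3u_{j-1}\quad(j<N),\qquad F=\sum_{j<N}\theta^j\,\frac{u_j}\Lambda-u_N .$$

By homogeneity and continuity, as $\Lambda\to\infty$ the vectors $u_j/\Lambda$ converge to the solution of

$$\tilde u_j=r_{y_j}(-\bar e_q+3\tilde u_{j-1}),\qquad \tilde u_0=0 .$$

Write $v=y_{J+1}$. Since $v\ne q$, we have $J+1<N$. We follow the recursion in four stages.

1. For $j<J$ we have $y_j\ne q$, so $-\bar e_q\in Q_{y_j}$. By induction, $\tilde u_j=0$.
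2. At $j=J$, equation (6) gives $\tilde u_J=\bar e_q$.
3. At $j=J+1$ the argument is $2\bar e_q$. Adding $e_v-e_q$ gives a vector in which $v$ and $q$ tie for the maximum. Hence $\tilde u_{J+1}=e_v-e_q$.
4. Afterwards $\|\tilde u_j\|\le1+3\|\tilde u_{j-1}\|$. Hence $\|\tilde u_{J+1+m}\|\le(\sqrt2+\frac12)3^m\le2\cdot3^m$.

The limiting output is therefore

$$(\theta^J-1)\bar e_q+\theta^{J+1}(e_v-e_q+E),\qquad \|E\|\le\sum_{m\ge1}2(3/20)^m=\frac6{17}.$$

Up to a common shift, the first term only lowers coordinate $q$. So coordinate $v$ exceeds every other coordinate by at least $\theta^{J+1}(1-6\sqrt2/17)>0$.

There are finitely many contexts, so one finite $\Lambda$ makes $v$ the unique maximizer of $F$ on all those covered by the theorem. Lemma 2 completes the proof. ∎

### D.4 Proof of Theorem 4

The prompt consists of the tokens $1,\dots,C$, followed by $n(C-1)+S+C-1$ further copies of token $1$. We call these copies *gates*. The total length is at most $S+(n+2)C$.

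The program first processes the initial $C$ positions and the text, all with $g=0$. By (6), this makes the vectors $\bar e_1,\dots,\bar e_C$ and $\bar e_{y_1},\dots,\bar e_{y_n}$ available.

**One gate computes one ReLU.** Assign to a gate a token $c\ne1$ and a linear combination $g'$ of earlier vectors. Give it the input

$$g=g'-\bar e_c-B\sum_{c'\notin\{1,c\}}\bar e_{c'}.$$

Projecting onto the single constraint $f(1)\ge f(c)+1$ gives the correction

$$u=\frac h2(e_1-e_c),\qquad h=\max\{0,\ g'(c)-g'(1)\}.$$

For $B$ large enough, the other constraints then hold on every text, so this is the gate's vector. We call $h$ its value.

The quantity $g'(c)-g'(1)$ is linear in $g'$. The available vectors contribute to it as follows:

- $\bar e_c$ contributes $1$.
- $\bar e_{y_i}$ contributes $1\{y_i=c\}-1\{y_i=1\}$.
- An earlier gate, with token $c''$ and value $h''$, contributes $-\frac12(1+1\{c''=c\})h''$.

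The last coefficient is a nonzero constant. A gate can therefore compute the ReLU of any affine function of earlier gate values.

**Inputs and hidden units.** Taking $g'=\bar e_{y_i}$ gives $h=1\{y_i=c\}$. The first $n(C-1)$ gates compute these indicators for $c\ne1$, and $1\{y_i=1\}$ is an affine function of them. The next $S$ gates compute the units of the network.

**Outputs.** Let $\bar\Phi$ be $\Phi$ minus the mean of its coordinates, and choose $B'$ with $B'+\bar\Phi_c\ge0$ for all $c$ and all texts. For each $c\ne1$, use a final gate with token $c$, value $B'+\bar\Phi_c$ and vector $u^{(c)}$. Set

$$F=-2\sum_{c\ne1}u^{(c)}-B'\sum_{c\ne1}(\bar e_c-\bar e_1)=\sum_{c\ne1}\bar\Phi_c\,(e_c-e_1)=\bar\Phi .$$

The last equality holds because the coordinates of $\bar\Phi$ sum to zero. Lemma 2 completes the proof. ∎

## E. Proof of Theorem 5

### E.1 Reduction to counting

Identify the values with a vector $v\in\{0,1\}^n$, where $1$ stands for $c_1$. By symmetry, assume that $c_1$ wins ties against $c_0$. Let $\zeta_J$ be the vector (4) when the query is $k_J$ and all values equal $c_0$. In general,

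$$z=\zeta_J+x(v),\qquad x(v)=\sum_{m=1}^M\Big(\sum_ja_{m,2j}v_j\Big)P_m(w_{c_1}-w_{c_0}).$$

The vector $x(v)$ does not depend on $J$. It lies in a fixed subspace $X$ of dimension at most $M$, and $\|x(v)\|\le\rho$.

Let $G=\Phi_{c_1}-\Phi_{c_0}$. For $x\in X$ define $\pi(x)\in\{0,1\}^n$ by $\pi_j(x)=1\{G(\zeta_j+x)\ge0\}$.

For a fixed $\pi\in\{0,1\}^n$, the fraction of coordinates on which $\pi$ agrees with a uniform $v$ has mean $1/2$. It is sub-Gaussian with variance proxy $1/(4n)$. The maximal inequality for sub-Gaussian variables therefore gives, for any fixed nonempty $\Pi\subseteq\{0,1\}^n$,

$$\mathbb E_v\max_{\pi\in\Pi}\frac{\#\{j:\pi_j=v_j\}}n\le\frac12+\sqrt{\frac{\log|\Pi|}{2n}}. \tag{8}$$

### E.2 ReLU networks

A correct prediction implies $\pi_J(x(v))=v_J$. The accuracy is thus bounded by (8) with $\Pi=\pi(X)$.

By the standard bound for hyperplane arrangements, $m$ affine functions on a space of dimension at most $M$ produce at most $\sum_{i\le M}\binom mi\le(m+1)^M$ patterns of the indicators $1\{\cdot\ge0\}$.

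Consider the $n$ networks $x\mapsto\Phi(\zeta_j+x)$ together. Once their activation patterns in all earlier layers are fixed, the at most $nH$ preactivations in the next layer are affine in $x$. Each hidden layer therefore multiplies the number of joint patterns by at most $(nH+1)^M$. Once all hidden patterns are fixed, the $n$ functions $G(\zeta_j+x)$ are affine as well. Hence $|\Pi|\le(nH+1)^{M(D+1)}$, which proves (a).

### E.3 Lipschitz maps

We may assume $\lambda>0$, since the case $\lambda=0$ follows by taking a limit. The ball of radius $\rho$ in $X$ has a $1/(2\lambda)$-net of size at most $(1+4\lambda\rho)^M$. Let $\Pi$ be the image of this net under $\pi$.

For each $v$, choose a net point $x'$ within $1/(2\lambda)$ of $x(v)$. Replacing $x(v)$ by $x'$ changes each $G(\zeta_j+\cdot)$ by at most $1/2$. So $\pi_J(x')=v_J$ for every $J$ at which the answer wins by at least $1$. Applying (8) proves (b). ∎

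### E.4 The matching upper bound

Take orthonormal token embeddings in $\mathbb R^{C+M}$, and let $o_1,\dots,o_M$ complete them to an orthonormal basis. Split the value positions into $M$ blocks of size at most $\lceil n/M\rceil$, and put $T=2^{\lceil n/M\rceil}$.

Head $m$ places weights $1,2,4,\dots$ on block $m$ and uses $P_m=o_mw_{c_1}^T$. Head $1$ also places weight $1$ on position $N$, and we add to $P_1$ the projection onto the span of the key embeddings. With $z_0=0$ this gives

$$z=w_{k_J}+\sum_ms_mo_m,$$

where the binary digits of the integer $s_m\in[0,T)$ are the values in block $m$.

For $j$ in block $m$, the bit $v_j$ is a function of $s_m$. It is therefore a linear combination of the $T$ functions $\max\{0,s_m-r+1\}$, $0\le r<T$, which form a triangular basis on these integers. Subtracting $T(1-w_{k_j}^Tz)$ inside each ReLU switches it off unless $J=j$. Summing over $j$ computes $v_J$ with $nT$ hidden units. Setting $\Phi_{c_1}=2v_J-1$, $\Phi_{c_0}=0$ and all other logits to $-2$ gives accuracy $1$. ∎
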